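\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\tl}[1]{\tilde{#1}}
\newcommand{\dl}{\delta}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Characterization of Retrofit Controllers for Smooth Nonlinear Input-to-State Stable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retrofit controller is designed from the model of one subsystem and keeps a network stable for every environment with which the network was stable before.
For linear systems, such controllers are characterized by a constrained Youla parameterization.
This paper gives a necessary and sufficient condition for smooth, finite-dimensional, time-invariant nonlinear systems.
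Stability means a Hurwitz linearization together with input-to-state stability under additive perturbations of the exchanged signals and of the state equations of the subsystem and the controller.
The subsystem may be unstable, and it is only assumed that some environment stabilizes it.
The condition involves the local model alone.
Besides detectability and the known linear condition, it requires that the uncontrolled subsystem reproduce the interconnection signals of the controlled one, exactly in steady state and up to bounded perturbations otherwise.
A controller that works with one environment but changes the response from rest is shown to create a stable limit cycle with another admissible environment.
We then consider an unmeasured interconnection input that enters affinely, assuming that its vector fields generate the tangent spaces of the fibers of a submersion and that the control input is visible to the environment.
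Every retrofit controller must then ignore disturbances along all Lie brackets of these fields.
If the brackets span the state space, no retrofit controller started from rest reacts to any process disturbance, even with state feedback.
\end{abstract}

\section{Introduction}

Large network systems, power grids among them, are upgraded by many operators, each of whom knows only a part of the dynamics.
Controller design under this restriction is called distributed design~\cite{Langbort}.
Retrofit control~\cite{Ishizaki18,Ishizaki21} approaches it by using one fact about the unknown part, called the environment: the network is already in stable operation.
A local controller is a retrofit controller if it preserves stability for every environment consistent with that fact.

For linear systems, Ishizaki \emph{et al.}~\cite{Ishizaki21} and Sasahara, Ishizaki, and Imura~\cite{Sasahara} have established two principles, the latter work for unstable subsystems and general output feedback:
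\begin{itemize}
\item Retrofit controllers are the stabilizing controllers that leave the transfer matrix between the interconnection signals unchanged.
\item The interconnection input need not be measured, since a rectifier can remove its effect from redundant outputs.
\end{itemize}

The networks that motivate the theory are nonlinear.
For them, sufficient conditions are available.
The design in~\cite{Ishizaki18} tolerates nonlinear environments, and controllers driven by reconstructed disturbances preserve the stability of prestabilized nonlinear systems and networks~\cite{Furieri,Saccani}.
We are not aware of a necessary and sufficient condition for general nonlinear state-space models.
The obstacle is that the linear proof describes all environments by a Youla parameter.
Nonlinear Youla parameterizations rest on additional structure, such as stable kernel representations~\cite{Paice} or contraction~\cite{Barbara}.
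Converse small-gain and passivity theorems~\cite{Khong} treat environments defined by a gain or passivity bound, and retrofit control imposes no such bound.

This paper obtains the characterization without a Youla parameterization.
The main tool is an environment that plays a prescribed signal as long as the subsystem gives the prescribed answer, and otherwise returns permanently to a stabilizing behavior.
The idea is that of a trigger strategy in repeated games~\cite{Friedman}.
Here it has to be realized by a smooth autonomous differential equation that gives input-to-state stability from all initial states, including those of the trigger itself.
For smooth finite-dimensional systems and the stability notion of Sec.~\ref{sec:pre}, we find that the first principle remains necessary but is no longer sufficient, and we identify exactly what must be added.
The second principle can fail completely.
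Under the geometric assumptions of Sec.~\ref{sec:par}, the obstruction is the Lie algebra generated by the interconnection vector fields.

Sec.~\ref{sec:pre} collects the tools.
Sec.~\ref{sec:review} recalls the linear theory and formulates three questions.
Sec.~\ref{sec:cha} characterizes all nonlinear retrofit controllers, Sec.~\ref{sec:par} studies their structure when the interconnection input is not measured, and Sec.~\ref{sec:conc} concludes.

\section{Mathematical Preliminaries}
\label{sec:pre}

{\it Notation:}
Smooth means $C^\infty$.
We write $|\cdot|$ for the Euclidean norm of a signal value, and the norm of a tuple is the largest norm of its members.
The essential supremum of $|\omega(t)|$ over an interval $I$ is $\|\omega\|_I$, where $I$ is omitted if it is the whole domain.
The classes $\mathcal{K}$, $\mathcal{KL}$, and $\mathcal{RH}_\infty$ are the usual ones.

{\it Stability:}
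Consider $\dot z=\varphi(z,\omega)$ with $\varphi$ smooth and $\varphi(0,0)=0$.
It is input-to-state stable (ISS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal{K}$ such that
\begin{equation}\label{eq:iss}
 |z(t)|\le\beta(|z(s)|,t-s)+\gamma(\|\omega\|_{[s,t]}),\quad t\ge s,
\end{equation}
for all solutions with measurable, locally bounded inputs.
We call the system \emph{stable} if it is ISS and $\partial\varphi/\partial z(0,0)$ is Hurwitz.
Letting $s\to-\infty$ shows that every bounded solution on $\R$ then satisfies $\|z\|\le\gamma(\|\omega\|)$.
When finitely many systems are involved, we use common $\beta$ and $\gamma$.

Sontag and Wang~\cite[Theorem~1]{SW} proved that a forward complete system is ISS if the origin is globally asymptotically stable for $\omega=0$ and there is $\gamma\in\mathcal K$ with $\limsup_{t\to\infty}|z(t)|\le\gamma(\|\omega\|)$ for all solutions.
We need a variant for smooth inputs, obtained by the backward shooting argument of~\cite{ISW}.
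A solution on $[0,T)$ is called \emph{maximal} if $T=\infty$ or it is unbounded.

\begin{lem}\label{lem:iss}
Suppose that $\partial\varphi/\partial z(0,0)$ is Hurwitz and that all solutions with $\omega=0$ tend to zero.
Suppose also that for each $r$ there is $R(r)<\infty$ such that every maximal solution whose input is smooth on $[0,T)$ with $\|\omega\|\le r$ has $T=\infty$ and $\limsup_{t\to\infty}|z(t)|\le R(r)$.
Then the system is stable.
\end{lem}
\begin{IEEEproof}
Let $z$ be a maximal solution for a measurable $\omega$ with $\|\omega\|\le r$.
Take $0=t_0<t_1<\cdots\to T$ and $\epsilon_0=1$.
Solutions depend continuously on the end point and, among inputs bounded by $r$, on the input in the $L^1$ norm.
Hence we can inductively choose $\epsilon_{j+1}\in(0,\epsilon_j/2]$ and a smooth $\hat\omega$ on $[t_j,t_{j+1}]$, bounded by $r$ and vanishing near both ends, with the following property.
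Every solution for $\hat\omega$ that ends within $\epsilon_{j+1}$ of $z(t_{j+1})$ exists on $[t_j,t_{j+1}]$ and stays within $\epsilon_j$ of $z$.
Continued back to time zero, these solutions give a decreasing sequence of nonempty compact sets of initial states.
A common point yields a solution $\hat z$ for $\hat\omega$ with $\hat z(t)-z(t)\to0$ as $t\to T$.
Thus the last hypothesis extends to measurable inputs.

Given $\epsilon>0$, choose $\tau$ such that all unforced solutions with $|z(0)|\le R(1)+1$ satisfy $|z(\tau)|\le\epsilon/2$.
For sufficiently small $\|\omega\|$, the forced ones satisfy $|z(\tau)|\le\epsilon$, so that $\limsup|z(t)|\le\epsilon$ for every initial state.
Therefore $R$ can be taken in $\mathcal K$, and the cited theorem applies.
\end{IEEEproof}

{\it Invariant Sets:}
A minimal set of an autonomous system is a nonempty compact invariant set with no proper subset of that kind.
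Every forward orbit in it is dense in it, and the limit set of every bounded solution contains a minimal set.
A vector $n$ is a proximal normal to a closed set $\mathcal A$ at $Y\in\mathcal A$ if $Y$ is a Euclidean nearest point of $\mathcal A$ to $Y+\lambda n$ for some $\lambda>0$.
By Bony's theorem~\cite{Redheffer}, a smooth, possibly time-varying vector field $b$ leaves $\mathcal A$ forward invariant if and only if $n^{\sf T}b(t,Y)\le0$ for all $t$ and all such pairs $(Y,n)$.

\section{Retrofit Control and Problem Formulation}
\label{sec:review}

\subsection{Definition of Retrofit Controllers}

The subsystem of interest is
\begin{equation}\label{eq:G}
 G:\quad \dot x=f(x,v,u)+\dl_x,\quad w=h(x),\quad y=c(x,v),
\end{equation}
with control input $u$ and measurement $y$.
We call the pair $(v,w)$ of interconnection signals the \emph{port signal}.
An environment is a system
\[
 \ol G:\quad \dot\xi=F(\xi,w+\dl_w,\dl_e),\quad v=H(\xi,w+\dl_w,\dl_e)+\dl_v,
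\]
where $\dl_e$ is a possibly empty external input.
A controller is a system
\[
 K:\quad \dot\zeta=a(\zeta,y+\dl_y)+\dl_\zeta,\quad u=k(\zeta,y+\dl_y)+\dl_u .
\]
All these maps are smooth and vanish at the origin, and the dimensions of $\xi$ and $\zeta$ are finite but arbitrary.
The controlled subsystem is
\begin{equation}\label{eq:GK}
 G_K:\quad \dot X=f_K(X,v,d),\quad w=h(x),
\end{equation}
where $X:=(x,\zeta)$ and $d:=(\dl_x,\dl_\zeta,\dl_u,\dl_y)$.

The \emph{preexisting system} $[G,\ol G]$ has the state $(x,\xi)$ and the input $(u,\dl_x,\dl_v,\dl_w,\dl_e)$.
The environment is \emph{admissible} if this system is stable.
The controlled network $[G_K,\ol G]$ has the state $(X,\xi)$ and the input $(d,\dl_v,\dl_w,\dl_e)$.

\begin{defin}
We call $K$ a \emph{retrofit controller} if $[G_K,\ol G]$ is stable for every admissible $\ol G$.
\end{defin}

For linear systems our stability notion is ordinary internal stability.
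The input $\dl_e$ can carry the inputs and perturbations of the other subsystems.
Hence, after one designer has installed a retrofit controller, the next designer again faces an admissible environment, and independent designs can be combined.
The definition is vacuous unless the following holds.

\begin{assum}\label{as:env}
There is an admissible environment $\ol G_0$.
\end{assum}

We set $\dl_e=0$ in $\ol G_0$ and denote its maps by $F_0$ and $H_0$.
The subsystem itself need be neither stable nor forward complete.

\subsection{Existing Results for Linear Systems}

When all systems are linear, \cite[Theorem~1]{Sasahara} characterizes retrofit controllers by $G_{wu}\tl QG_{yv}=0$ and $\tl Q\in\mathcal{RH}_\infty$.
Here $G_{wu}$ and $G_{yv}$ are the indicated transfer matrices of $G$, and $\tl Q$ is the Youla parameter of $K$ for one preexisting system.
The constraint expresses that $K$ does not change the transfer matrix from $v$ to $w$.
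Its direct nonlinear counterpart is the next property.

\begin{defin}
We say that $K$ \emph{preserves the response from rest} if the following holds for every bounded measurable $v$ on an interval $[0,t_1]$.
The solution of $G$ with $x(0)=0$, $u=0$, $\dl_x=0$ exists on $[0,t_1]$ if and only if that of $G_K$ with $X(0)=0$, $d=0$ does, and their outputs $w$ then agree.
\end{defin}

If $G_{wu}$ is left invertible, the constraint becomes $KG_{yv}=0$.
Such controllers are called output-rectifying.
Under a relative degree assumption they are parameterized in \cite[Theorem~3]{Sasahara} as a rectifier followed by an internal controller, with no measurement of $v$.

\subsection{Objective of this Paper}

We ask three questions about the nonlinear case.
\begin{description}
\item[Q1:] Can all retrofit controllers be characterized from the local model alone?
\item[Q2:] Is preservation of the response from rest necessary, and is it sufficient?
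\item[Q3:] Can a rectifier still replace the measurement of $v$?
\end{description}

\section{Characterization of Retrofit Controllers}
\label{sec:cha}

\subsection{Main Results}

An environment sees only the port signal.
If $G$ can produce the port signal of $G_K$ under some perturbation, then the ISS estimate of the preexisting system applies to the environment.
We measure how large this perturbation has to be.

\begin{defin}\label{def:mu}
A signal $p=(v,w)$ is \emph{$\rho$-explained by $\tl x$} on an interval $I$ if $\tl x$ solves~\eqref{eq:G} on $I$ with some inputs $(\tl v,\tl u,\tl\dl_x)$ such that
\[
 \|(\tl u,\ \tl\dl_x,\ \tl v-v,\ h(\tl x)-w)\|_I\le\rho .
\]
A signal on $\R$ is \emph{reproduced by $G$} if it is $0$-explained on $\R$ by a bounded $\tl x$.
The \emph{mismatch} $\mu(p)\in[0,\infty]$ of a signal on $[0,T)$ is the infimum of all $\rho$ such that $p$ is $\rho$-explained on some $[t_0,T)$.
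\end{defin}

A \emph{trajectory} of $G_K$ is a smooth triple $(X,v,d)$ satisfying~\eqref{eq:GK} on some $[0,T)$, $T\le\infty$.
No bound is placed on $v$.
A \emph{steady state} of $G_K$ is a solution on $\R$ with $d=0$ and $(X,v)=\Psi(\theta(t))$, where $\Psi$ is smooth and $\theta$ moves in a minimal set of a smooth system $\dot\theta=S(\theta)$ on some $\R^q$.
Equilibria and smooth periodic motions are examples.
As in output regulation~\cite{IB}, steady states take the place of the frequency response.
Finally, $G_K$ is input-output-to-state stable (IOSS)~\cite{KSW} if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$,
\begin{equation}\label{eq:ioss}
 |X(t)|\le\beta(|X(s)|,t-s)+\gamma(\|(d,v,w)\|_{[s,t]}).
\end{equation}
This is the standard nonlinear form of detectability.

The first main result answers Q1.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:env}, $K$ is a retrofit controller if and only if the following conditions hold.
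\begin{enumerate}
\item[(C1)] $G_K$ is IOSS.
Its linearization from $v$ to $w$ is stabilizable and detectable and has the same transfer matrix as that of $G$.
\item[(C2)] The port signal of every steady state of $G_K$ is reproduced by $G$.
\item[(C3)] Every trajectory of $G_K$ with bounded $d$ has $\mu(v,w)<\infty$.
For each $r$, the mismatch is bounded over all periodic trajectories with $\|d\|\le r$.
\end{enumerate}
\end{theorem}

None of these conditions refers to an environment.
If $k$ is bounded, as with a saturated actuator, (C3) holds automatically with $\tl x=x$.
The second result gives the necessity asked for in Q2, with an instability that attracts an open set of initial states.

\begin{theorem}\label{thm:cycle}
Let $\ol G_0$ be admissible and $[G_K,\ol G_0]$ be stable.
If $K$ does not preserve the response from rest, there is an admissible $\ol G$ such that the unperturbed network $[G_K,\ol G]$ has an exponentially orbitally stable limit cycle.
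The environment $\ol G$ consists of $\ol G_0$ and three additional states, which do not act on the rest of the network near the origin.
In particular, every retrofit controller preserves the response from rest.
\end{theorem}

We use two observations throughout.
First, every solution of $G$ is a solution of $[G,\ol G_0]$ with
\begin{equation}\label{eq:cut}
 \xi=0,\quad(\dl_v,\dl_w)=(v,-w).
\end{equation}
Hence $G$ is IOSS, with $(u,\dl_x)$ in place of $d$.
In the same way, $G_K$ is IOSS if $[G_K,\ol G_0]$ is stable.
The second observation is a substitution rule.

\begin{lem}\label{lem:sub}
Let $(X,\xi)$ solve $[G_K,\ol G]$ on $I$ with inputs bounded by $r$, and let its port signal be $\rho$-explained by $\tl x$ on $I$.
Then $(\tl x,\xi)$ solves $[G,\ol G]$ on $I$ with inputs bounded by $r+\rho$.
\end{lem}
\begin{IEEEproof}
Replace $\dl_v$ by $\dl_v+\tl v-v$ and $\dl_w$ by $\dl_w+w-h(\tl x)$.
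\end{IEEEproof}

\subsection{Construction of Admissible Environments}

The signal to be played is generated by a smooth system $\dot\theta=S(\theta)$ with a smooth output $P(\theta)=(P_v(\theta),P_w(\theta))$, on a closed invariant set $\Theta$.
Take a constant $\nu\in[0,1/4)$ and smooth functions $\Delta$, $\Lambda$, $\chi$ such that
\begin{itemize}
\item $\Delta\ge0$ has the zero set $\Theta$,
\item $\Lambda(\theta)\ge1+|S(\theta)|+|\theta|$,
\item $\chi:\R\to[0,1]$ equals one on $[3/4,5/4]$ and zero outside $(1/2,3/2)$.
\end{itemize}
The \emph{trigger environment} has the state $(\xi,\theta,\alpha)$ and the equations
\begin{equation}\label{eq:trig}
\begin{aligned}
 \dot\xi&=F_0(\xi,\eta),\\
 \dot\theta&=\chi(\alpha)S(\theta)-(1-\chi(\alpha))\theta,\\
 \dot\alpha&=-\alpha\Lambda(\theta)\{(1-\alpha)^2+N-\nu^2\},\\
 v&=H_0(\xi,\eta)+\chi(\alpha)P_v(\theta)+\dl_v,
\end{aligned}
\end{equation}
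where
\[
 \eta:=w+\dl_w-\chi(\alpha)P_w(\theta),\quad N:=|\eta|^2+|\xi|^2+\Delta(\theta).
\]
For $\alpha<1/2$ the states $\theta$ and $\alpha$ do not act on $(x,\xi)$, and the linearization of the preexisting system is Hurwitz.
On the other hand, let a solution of $G_K$ have the port signal $P(\theta(t))$, where $\theta$ solves $\dot\theta=S(\theta)$ in $\Theta$.
Then
\begin{equation}\label{eq:play}
 (X,\xi,\theta,\alpha)=(X(t),\,0,\,\theta(t),\,1+\nu)
\end{equation}
solves the controlled network with the same $d$ and with $\dl_v=0$, $\dl_w=0$.
The next lemma describes what happens with $G$ instead.

\begin{lem}\label{lem:trig}
Every maximal solution of $G$ interconnected with~\eqref{eq:trig}, with smooth inputs bounded by $r$, is of one of two types.
\begin{enumerate}
\item[(I)] $T=\infty$, $(\theta,\alpha)\to0$, and $\limsup|(x,\xi)|\le\gamma(r)$.
\item[(II)] Eventually $\alpha\in[3/4,5/4]$, so that $\dot\theta=S(\theta)$, and
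\begin{equation}\label{eq:int}
 \sup_{t<T}\int_0^t\Lambda(\theta)(N-\nu^2)\,ds<\infty .
\end{equation}
\end{enumerate}
In both cases,
\begin{equation}\label{eq:bnd}
 |(x,\xi)(t)|\le\beta(|(x,\xi)(s)|,t-s)+\gamma(r+\|\chi P\|_{[s,t]}).
\end{equation}
\end{lem}
\begin{IEEEproof}
The pair $(x,\xi)$ solves $[G,\ol G_0]$ with the port perturbations $\dl_v+\chi P_v$ and $\dl_w-\chi P_w$, which gives~\eqref{eq:bnd}.
Outside $[1-\nu,1+\nu]$ the quantity $|\alpha|$ is nonincreasing, so $\alpha$ is bounded.
Thus the whole state is bounded whenever $\theta$ is.
If $\int_0^T\Lambda\,dt$ were finite, then $T<\infty$ and $\theta$ would be bounded because $|\dot\theta|\le\Lambda$.
This contradicts maximality, and hence $\int_0^T\Lambda\,dt=\infty$.

For $\alpha\ne0$ we have
\begin{equation}\label{eq:log}
 \tfrac{d}{dt}\log|\alpha|=-\Lambda\{(1-\alpha)^2+N-\nu^2\}.
\end{equation}
If $\alpha<1-\nu$ at some time, the expression in braces is afterwards bounded below by a positive constant, so $\alpha\to0$.
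Then eventually $\chi=0$ and $\dot\theta=-\theta$, and (I) follows.
Otherwise $\alpha\ge1-\nu$ throughout.
By~\eqref{eq:log}, $\alpha$ falls below $5/4$ and stays there, and integration gives~\eqref{eq:int}.
\end{IEEEproof}

We now tune the construction to a violation of (C2) and to a violation of (C3).

\begin{prop}\label{prop:C2}
Suppose that the port signal of a steady state of $G_K$ is not reproduced by $G$.
Then there is an admissible trigger environment with $\nu>0$ for which this steady state gives a solution~\eqref{eq:play}.
\end{prop}
\begin{IEEEproof}
Write the port signal as $P(\theta^*(t))$, where $\theta^*$ lies in a minimal set $\Theta$ of $S$.
Modify $S$ far from $\Theta$ so that $S(\theta)=-\theta$ for large $|\theta|$.
For no solution $\theta$ in $\Theta$ is $P(\theta(\cdot))$ reproduced by $G$.
Indeed, if a bounded $\tl x$ reproduced it, we could take $s_j$ with $\theta(s_j)\to\theta^*(0)$, and a locally uniform limit of a subsequence of $\tl x(\cdot+s_j)$ would reproduce $P(\theta^*(\cdot))$.

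By Lemma~\ref{lem:trig} and the form of $S$, solutions of both types have $T=\infty$ and an ultimate bound depending only on $r$.
In view of Lemma~\ref{lem:iss}, it remains to exclude type (II) for $r=0$.

Consider the equations for $(x,\xi,\theta)$ with $\chi=1$ and zero inputs.
They do not involve $\nu$, and by~\eqref{eq:bnd} all their solutions eventually stay in one compact set $Z$.
There are $\ell,\kappa>0$ such that $\int N\,dt\ge\kappa$ over every interval of length $\ell$ on which a solution stays in $Z$.
Otherwise, solutions in $Z$ on $[-j,j]$ with $\int N\,dt<1/j$ would accumulate at a bounded solution on $\R$ with $N\equiv0$.
That solution has $\theta\in\Theta$ and $(v,w)=P(\theta)$, which has just been excluded.
Choose $\nu\in(0,1/4)$ with $\nu^2\ell\max_Z\Lambda<\kappa$.
Since $\Lambda\ge1$, \eqref{eq:int} is impossible for $r=0$.
\end{IEEEproof}

\begin{prop}\label{prop:C3}
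If (C3) fails, there is an admissible trigger environment for which the controlled network is not ISS.
\end{prop}
\begin{IEEEproof}
Take $\nu=0$.
For a solution of type (II), put
\[
 \psi:=\max\{|\xi|,\ |w-P_w(\theta)|-r\}\ge0 .
\]
Eventually $\psi^2\le N$, so $\int^T\Lambda\psi^2dt<\infty$.
If $\psi<1$, then $|\xi|\le1$ and $|\eta|\le2r+1$.
Using $x$ itself as the explanation, we obtain
\begin{equation}\label{eq:expl}
 \psi<1\text{ eventually}\ \Longrightarrow\ \mu(P(\theta(\cdot)))\le\rho_0(r),
\end{equation}
where $\rho_0(r):=r+1+\max\{|H_0(\xi,\eta)|:|\xi|\le1,\ |\eta|\le2r+1\}$.

Suppose first that a trajectory on $[0,T^*)$ with bounded $d$ has a port signal $p$ with $\mu(p)=\infty$.
Let $\Theta=\R$.
Take $S=1$ if $T^*=\infty$, and $S(\theta)=e^\theta/T^*$ otherwise.
The solution $\theta^*$ starting at zero increases to infinity as $t\to T^*$.
Define $P$ by $P(\theta^*(t))=p(t)$ and extend it smoothly to $\R$.

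When $\chi=1$, the derivatives of $\xi$ and $w-P_w(\theta)$ with respect to $\theta$ are continuous functions of $(x,\xi,\theta)$ and the inputs.
Let $M(\vartheta)\ge1$ be a nondecreasing bound for them on the compact set where $0\le\theta\le\vartheta$, the inputs are bounded by $\vartheta$, and
\[
 |(x,\xi)|\le\vartheta+\gamma\Bigl(\vartheta+\max_{[0,\vartheta]}|P|\Bigr).
\]
The function $M$ does not depend on $\Lambda$, so we may require $\Lambda(\theta)\ge S(\theta)M(\theta+1)$ for $\theta\ge0$.

Consider a solution of type (II).
A bounded $\theta$ would imply $T=\infty$ and contradict $S>0$, so $\theta$ increases to infinity.
By~\eqref{eq:bnd}, $|d\psi/d\theta|\le M(\theta)$ for almost all large $\theta$.
Moreover, $\int^\infty\psi^2M(\theta+1)\,d\theta<\infty$.
If $\psi\ge1$ at a large $\theta_0$, then $\psi\ge1/2$ on the following interval of length $1/(2M(\theta_0+1))$, which contributes at least $1/8$ to this integral.
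Hence $\psi<1$ eventually.
Since $P(\theta(\cdot))$ is eventually a time shift of $p$, \eqref{eq:expl} contradicts $\mu(p)=\infty$.
All solutions are thus of type (I), and the environment is admissible by Lemma~\ref{lem:iss}.
The solution~\eqref{eq:play} is unbounded although $d$ is bounded.

Suppose next that there are periodic trajectories with $\|d_j\|\le r^*$ whose port signals satisfy $\mu(p_j)>\rho_0(0)+j$ for $j=1,2,\ldots$.
Let $\Theta\subset\R^2$ be the union of the circles $|\theta|=j$.
Let $S$ be a rotation field with radius-dependent speed, and choose this speed and $P$ so that the $j$th circle generates $p_j$.
For a solution of type (II), $|\theta|$ is eventually constant.
Thus the state is bounded and $T=\infty$, and \eqref{eq:int} forces $|\theta|=j$ for some $j$.
The function $\psi$ is Lipschitz and square integrable, so it tends to zero.
By~\eqref{eq:expl}, $\rho_0(0)+j<\rho_0(r)$.
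This excludes type (II) for $r=0$, and with~\eqref{eq:bnd} it gives an ultimate bound depending only on $r$.
The environment is admissible by Lemma~\ref{lem:iss}.
The periodic solutions~\eqref{eq:play} are arbitrarily large although their inputs are bounded by $r^*$.
\end{IEEEproof}

The last ingredient turns a change in the response from rest into a periodic violation of (C2).

\begin{lem}\label{lem:per}
Suppose that $[G_K,\ol G_0]$ is stable and $K$ does not preserve the response from rest.
Then, for all large $\tau$, $G_K$ has a $\tau$-periodic steady state whose port signal is not reproduced by $G$.
It satisfies $|(X,v)(t)|\le b(t)$ on $[0,\tau]$, where $b$ is bounded, tends to zero, and does not depend on $\tau$.
\end{lem}
\begin{IEEEproof}
Drive $[G,\ol G_0]$ and $[G_K,\ol G_0]$ from the origin by the same $\dl=(\dl_v,\dl_w)$, with all other inputs zero.
Suppose that they give the same $(\xi,w)$ for every smooth $\dl$ with compact support in $(0,\infty)$.
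By continuous dependence they do so for every bounded measurable $\dl$.
If either $G$ or $G_K$ has a solution from rest with port signal $(v,w)$, the choice~\eqref{eq:cut} then gives one for the other, contrary to the hypothesis.
Hence there is a smooth $\dl$ with compact support in some $(0,t_1)$ for which the two responses $(\xi,w)$ differ on $[0,t_1]$.

Repeat $\dl$ with period $\tau$.
By~\eqref{eq:iss}, for large $\tau$ the period map of $[G_K,\ol G_0]$ sends the unit ball into itself.
Brouwer's theorem gives a periodic solution, and hence a steady state of $G_K$.
Every bounded solution on $\R$ of either loop with this input is bounded by $\gamma(\|\dl\|)$.
It is bounded by $\beta(\gamma(\|\dl\|),t-t_1)$ at all times congruent modulo $\tau$ to $t\in[t_1,\tau]$.
This gives $b$, and it shows that the values at time zero tend to the origin as $\tau\to\infty$.
If the port signal were reproduced by $G$ for arbitrarily large $\tau$, Lemma~\ref{lem:sub} would give bounded solutions of both loops with the same $(\xi,w)$.
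In the limit the responses from the origin would agree on $[0,t_1]$, a contradiction.
\end{IEEEproof}

\subsection{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cycle}]
Generate the steady state of Lemma~\ref{lem:per} by a planar $S$ whose unit circle is an exponentially stable limit cycle of period $\tau$.
Proposition~\ref{prop:C2} gives an admissible environment with three additional states and the periodic solution~\eqref{eq:play}.
Near this orbit $\chi=1$, so the variational equation is block triangular in the order $\theta$, $(X,\xi)$, $\alpha$.
The first block has the trivial Floquet multiplier and a stable one.
The last block has the multiplier $\exp(-2\nu(1+\nu)\int_0^\tau\Lambda\,dt)<1$.
The middle block is the Jacobian of $[G_K,\ol G_0]$ at the state $(X(t),0)$ with $(\dl_v,\dl_w)=(v(t),-w(t))$.
By Lemma~\ref{lem:per} it is bounded independently of $\tau$.
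After a time independent of $\tau$, it is so close to the Hurwitz Jacobian at the origin that a fixed quadratic Lyapunov function decays at a fixed rate.
Its monodromy matrix therefore tends to zero as $\tau\to\infty$, and any large $\tau$ gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be a retrofit controller.
Propositions~\ref{prop:C2} and~\ref{prop:C3} give (C2) and (C3).
Stability of $[G_K,\ol G_0]$ gives IOSS by~\eqref{eq:cut}, as well as stabilizability and detectability of the linearization.
By Theorem~\ref{thm:cycle} the responses from rest agree, and differentiation at $v=0$ shows that the transfer matrices agree.

Conversely, assume (C1)--(C3) and let $\ol G$ be admissible.
We check the hypotheses of Lemma~\ref{lem:iss} for $[G_K,\ol G]$.

\emph{Linearization.}
The linearizations of $G$ and $G_K$ are stabilizable and detectable realizations of one transfer matrix.
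The linearization of $\ol G$ stabilizes the former, hence also the latter.

\emph{Boundedness.}
Take a maximal solution with smooth inputs bounded by $r$.
By (C3), its port signal is $\rho$-explained by some $\tl x$ on some $[t_0,T)$, with $\rho<\infty$.
By Lemma~\ref{lem:sub}, $(\tl x,\xi)$ is bounded.
Hence $w$ and $v$ are bounded, and so is $X$ by~\eqref{eq:ioss}.
Thus $T=\infty$.

\emph{Ultimate bound.}
Let $B$ bound $(X,\xi,v,w)$ along this solution.
For small $\epsilon>0$, fix $t_1\ge1$ with $X(t_1)$ within $\epsilon/2$ of a limit point of $X$.
There are arbitrarily large $t_2$ with $|X(t_2)-X(t_1)|\le\epsilon$.
Put $\tau:=t_2-t_1$.

We close this piece into a periodic trajectory of $G_K$.
On $[t_2-\epsilon,t_2]$, pass from $(v,d)(t)$ to $(v,d)(t-\tau)$ by a smooth convex combination, and keep the latter input on $[t_2,t_2+1]$.
On this last interval the resulting state is within $O(\epsilon)$ of $X(t-\tau)$.
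Pass from that state to $X(t-\tau)$ by a second smooth convex combination.
The resulting error in~\eqref{eq:GK} is smooth and $O(\epsilon)$, and we absorb it into $(\dl_x,\dl_\zeta)$.
All constants depend only on $B$ and $r$.
For small $\epsilon$, the piece on $[t_1+1,t_2+1]$ thus extends to a $\tau$-periodic trajectory with $\|d\|\le r+1$ and port signal bounded by $B+1$.
It agrees with the original trajectory on $I:=[t_1+1,t_2-1]$.

By (C3), its port signal is $\rho$-explained by some $\tl x$ on a half-line, where $\rho$ now depends only on $r$.
Since $G$ is IOSS, eventually $|\tl x|\le1+\gamma(B+1+\rho)$.
A shift by a multiple of $\tau$ gives an explanation on $I$ with this bound.
By Lemma~\ref{lem:sub} and~\eqref{eq:iss}, there is $\ell$ independent of $t_2$ such that
\[
 |(\tl x,\xi)|\le1+\gamma(r+\rho)\quad\text{on }[t_1+\ell,t_2-1].
\]
On this interval $\xi$, $w$, and $v$ therefore have a bound depending only on $r$.
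Let $t_2\to\infty$ and apply~\eqref{eq:ioss}.
This bounds $\limsup|(X,\xi)|$ by a function of $r$ alone.

\emph{Convergence.}
With zero inputs, the limit set of any solution contains a minimal set.
A solution $(X,\xi)$ in that set gives a steady state of $G_K$, with $\theta=(X,\xi)$.
By (C2) and Lemma~\ref{lem:sub}, the unforced preexisting system has a bounded solution $(\tl x,\xi)$ on $\R$ with the same port signal.
It must be zero.
Then $v=0$ and $w=0$, and $X=0$ by~\eqref{eq:ioss}.
The limit set thus contains the origin, which is locally asymptotically stable, so the solution tends to zero.
\end{IEEEproof}

The proofs do not use that $G_K$ arises from $G$ by feedback.
Theorem~\ref{thm:main} therefore also decides when $G$ can be replaced, in every stable network, by another smooth component with an additively perturbed state equation.

\subsection{Relation to the Linear Characterization}

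Preserving the response from rest is not sufficient.
Consider $\dot x=-x+v+u+\dl_x$ with $w=y=x$, and the controllers
\[
\begin{aligned}
 K_1&:\ \dot\zeta=-\zeta\{(1-\zeta)^2+(2-y)^2\},& u&=\zeta,\\
 K_2&:\ \dot\zeta=-\zeta,& u&=\zeta(1+y^2)^{1/4}.
\end{aligned}
\]
Both preserve the response from rest, and by Lemma~\ref{lem:iss} both give a stable network with the zero environment.
With $K_1$, the equilibrium $(x,\zeta,v)=(2,1,1)$ violates (C2).
With $K_2$, all steady states have $\zeta=0$, so (C2) holds.
For $\dl_\zeta=1$, however, there are equilibria with $w-v=(1+x^2)^{1/4}$ and arbitrary $x$.
Their mismatch is at least $|w-v|/4$, which violates (C3).

The linear principle is recovered when the closed loop forgets its initial state.
This completes the answer to Q2.

\begin{prop}\label{prop:conv}
Let $\ol G_0$ be admissible and $[G_K,\ol G_0]$ be stable.
Suppose that any two solutions of the latter with the same bounded $(\dl_v,\dl_w)$ and $d=0$ approach each other.
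Then $K$ is a retrofit controller if and only if it preserves the response from rest and satisfies (C3).
If $k$ is bounded, (C3) can be omitted.
\end{prop}
\begin{IEEEproof}
Necessity has been shown, and (C1) follows as in the proof of Theorem~\ref{thm:main}.
For (C2), take a steady state with port signal $(v,w)$ and generator $\theta$.
It solves $[G_K,\ol G_0]$ with~\eqref{eq:cut}.
The solution from the origin with the same perturbation has a port signal $(v^0,w^0)$ with $(v^0-v,w^0-w)\to0$.
By hypothesis, $G$ produces $(v^0,w^0)$ from rest, with a state $\tl x$ that is bounded by IOSS.
Take $s_j\to\infty$ with $\theta(s_j)\to\theta(0)$.
A subsequence of $\tl x(\cdot+s_j)$ converges to a solution that reproduces $(v,w)$.
\end{IEEEproof}

\section{Structure of Output-Rectifying Retrofit Controllers}
\label{sec:par}

\subsection{Rectifiers and Lie Brackets}

We turn to Q3.
Let $v$ be unmeasured, so that $y=c(x)$, and let
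\begin{equation}\label{eq:aff}
 f(x,v,u)=f_0(x,u)+\textstyle\sum_{i=1}^m v_ig_i(x).
\end{equation}
Denote by $\mathcal D(x)$ the span at $x$ of $g_1,\ldots,g_m$ and all their iterated Lie brackets.

\begin{assum}\label{as:pi}
There is a smooth submersion $\pi$ into $\R^l$, $l\ge0$, with $\pi(0)=0$ and $\ker\pi'(x)=\mathcal D(x)$ for all $x$.
\end{assum}

\begin{assum}\label{as:vis}
If $(v,u)$ with continuous $u$ and $(v,0)$ give the same $w$ on $[0,t_1]$, $t_1>0$, from $x(0)=0$ with $\dl_x=0$, then $u=0$ on $[0,t_1]$.
\end{assum}

Assumption~\ref{as:pi} holds for all linear subsystems, and it holds with $l=0$ when $\mathcal D(x)$ is the whole space for all $x$.
Assumption~\ref{as:vis} says that the control input is visible to the environment.
It is the counterpart of left invertibility of $G_{wu}$.

Define the rectifier and its output by
\begin{equation}\label{eq:rect}
 \dot{\hat z}=\pi'(x)f_0(x,u)+e,\quad e=\pi(x)-\hat z .
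\end{equation}
Since $\pi'g_i=0$, we have $\dot e=-e+\pi'(x)\dl_x$, whatever $v$ is.
This is a residual generator of the kind used in fault detection, where the role of involutive distributions is due to De Persis and Isidori~\cite{DPI}.
Controllers that are silenced when a reconstructed disturbance vanishes appear in~\cite{Furieri}.
The new point in the next theorem is that stability alone forces this structure.

\begin{theorem}\label{thm:lie}
Let Assumptions~\ref{as:env}--\ref{as:vis} hold, with~\eqref{eq:aff} and $y=c(x)$.
\begin{enumerate}
\item[(a)] Let $K$ be any retrofit controller.
Consider a trajectory with $X(0)=0$ and $\hat z(0)=0$ in which $\dl_x$ is the only nonzero perturbation.
If $e=0$ on $[0,t_1]$, then $u=0$ on $[0,t_1]$.
In particular, $u\equiv0$ if $l=0$.
\item[(b)] Let $y=x$.
Then \eqref{eq:rect} together with
\[
 \dot q=\hat a(q,e),\quad u=\hat k(q,e,x)
\]
is a retrofit controller whenever the $q$-system is stable and $\hat k$ is smooth and bounded with $\hat k(0,0,x)\equiv0$.
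\item[(c)] Let $y=x$, and let $\Phi_K$ be the transfer matrix from $\dl_x$ to $u$ of the linearization of $G_K$.
As $K$ ranges over all retrofit controllers, $\Phi_K$ ranges exactly over
\begin{equation}\label{eq:Phi}
 \frac{1}{s+1}\hat Q(s)\pi'(0),\quad\hat Q\in\mathcal{RH}_\infty .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a)
Let $\mathcal A$ be the closure of the set of states that $G_K$ reaches from the origin with $d=0$ and bounded measurable $v$.
By Theorem~\ref{thm:cycle} and Assumption~\ref{as:vis}, $k(\zeta,c(x))=0$ on $\mathcal A$.
Since the controller does not read $v$,
\[
 f_K(X,v,0)=f_K(X,0,0)+\textstyle\sum_iv_i\,(g_i(x),0).
\]
The set $\mathcal A$ is forward invariant for every constant $v$.
Hence every proximal normal $n$ at a point of $\mathcal A$ satisfies
\[
 n^{\sf T}f_K(X,0,0)\le0,\quad n^{\sf T}(g_i(x),0)=0 .
\]
If two smooth fields $b_1,b_2$ are orthogonal to all proximal normals, their local flows preserve $\mathcal A$ in both time directions.
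The commutators of these flows give curves $X\pm t^2[b_1,b_2](X)+o(t^2)$ in $\mathcal A$, so $[b_1,b_2]$ is also orthogonal to all proximal normals.
By induction, $n$ is orthogonal to $\mathcal D(x)\times\{0\}$.

Let $\Pi(x)$ be the orthogonal projector onto $\mathcal D(x)$, which is smooth by Assumption~\ref{as:pi}.
If $e=0$, then $\dl_x=\Pi(x)\dl_x$.
The trajectory is therefore an integral curve of the field $f_K(X,v(t),0)+(\Pi(x)\dl_x(t),0)$.
By Bony's theorem it stays in $\mathcal A$, where $u=0$.

(b)
Take any admissible environment and inputs bounded by $r$.
Since $\hat k$ is bounded, $(x,\xi)$ is bounded, with an ultimate bound depending only on $r$.
The same follows for $\hat z$, whose derivative is $-\hat z$ plus a term with such bounds, and then for $q$.
With zero inputs $\dot e=-e$.
Hence $q\to0$ and $u\to0$, and so $(x,\xi,\hat z)\to0$.
In the coordinates $(e,q,(x,\xi))$ the linearization is block triangular with Hurwitz diagonal blocks.
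Lemma~\ref{lem:iss} applies.

(c)
Given $\hat Q$, use a stable linear realization of it in (b) and pass each component of its output through $\tanh$.
This gives~\eqref{eq:Phi}.
Conversely, let $K$ be a retrofit controller.
Apply (a) with $v=\epsilon\ol v(t)$ and $\dl_x=\epsilon\Pi(x)\ol\dl(t)$ for arbitrary smooth $\ol v$ and $\ol\dl$, and differentiate at $\epsilon=0$.
This shows that $\Phi_K\Pi(0)=0$ and that the transfer matrix from $v$ to $u$ vanishes.
By the latter, $\Phi_K$ is also a closed-loop transfer matrix of the linearization of $[G_K,\ol G_0]$, so it is stable.
It is strictly proper.
Thus \eqref{eq:Phi} holds with $\hat Q=(s+1)\Phi_K\pi'(0)^\dagger$, where $\dagger$ denotes a right inverse.
\end{IEEEproof}

\subsection{Consequences for Retrofit Controller Design}

If both $x$ and $v$ are measured, the proof of (b) works with $\pi(x)=x$ and with $f(x,v,u)$ in place of $f_0(x,u)$.
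Every stable strictly proper $\Phi_K$ is then achievable.
Without the measurement of $v$, the linearized model suggests that only the directions $g_1(0),\ldots,g_m(0)$ are lost.
Theorem~\ref{thm:lie} shows that all of $\mathcal D(0)$ is lost, whatever the order of the controller.
For $m\ge2$, generic tuples of vector fields have brackets that span the whole space~\cite{Lobry}.

As an example, consider
\[
 \dot x_1=-x_1+v_1,\quad \dot x_2=-x_2+v_2,\quad \dot x_3=-x_3+\epsilon x_1v_2+u
\]
with $w=y=x$.
The zero environment is admissible, and Assumption~\ref{as:vis} holds.
The linearization does not depend on $\epsilon$, and $u=-x_3$ is a retrofit controller for it.
For every $\epsilon\ne0$, however, $[g_1,g_2]=(0,0,\epsilon)^{\sf T}$ and $l=0$.
By Theorem~\ref{thm:cycle}, $u=-x_3$ creates a stable limit cycle with some admissible third-order environment.
By Theorem~\ref{thm:lie}, no smooth dynamic redesign can repair this and still react to a process disturbance from rest, although the model and the state are known exactly.
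The answer to Q3 is therefore negative in general.

\section{Conclusion}
\label{sec:conc}

We have characterized all retrofit controllers for smooth finite-dimensional nonlinear systems, with stability understood as ISS together with a Hurwitz linearization, assuming only that an admissible environment exists.
Preservation of the response from rest is necessary, and it is sufficient under the additional hypotheses of Proposition~\ref{prop:conv}.
Under the assumptions of Sec.~\ref{sec:par}, Lie brackets determine what is lost when the interconnection input is not measured.
The conditions of Theorem~\ref{thm:main} concern trajectories of the local model and are not a finite test.
Computable certificates for them, and an output-feedback version of Theorem~\ref{thm:lie}(b) and (c), remain open.

\end{document}
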